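# Sharp Regret Analysis of Temporal-Difference Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by reinforcement learning tasks in which no Markov model of the data can be trusted, we study online prediction of discounted returns along arbitrary sequences. The learner observes rewards but never the returns, and competes with a class of candidate value functions. Schapire and Warmuth introduced this problem for linear classes and left other classes open. A reduction to delayed feedback handles finite classes, but its regret bound grows with the length of the sequence.

For bounded rewards, we determine the minimax regret against $N$ arbitrary value functions, including its leading constant, for every discount factor $\gamma$ and every smooth Bregman loss. The regret is at most $c_\gamma\ln N$ at all times, where $c_\gamma$ is explicit and cannot be lowered. With returns in $[0,1]$, the constant equals $1/(1-\gamma)$ for the logarithmic loss, and is asymptotic to $8/(27(1-\gamma))$ as $\gamma\to1$ for the square loss. We also obtain the optimal constant per parameter in the logarithmic regret of linear prediction. The upper bounds come from a Lyapunov function that looks ahead over all future rewards.

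## 1 INTRODUCTION

A reinforcement learning agent judges its situation by the discounted sum of the rewards that will follow, known as the return. Predicting returns differs from supervised learning because the target is never fully revealed. Temporal-difference (TD) learning copes with this by correcting earlier predictions as each reward arrives [1].

Most of the theory of TD learning assumes that the data come from a Markov chain. Asymptotic convergence with linear function approximation was established in [2], and finite-sample bounds followed in [3, 4]. A recurring difficulty is that a single update may be heavily biased. Wang, Li, and Giannakis [5] addressed it with a multi-step Lyapunov function, whose present value includes several future iterates. Sun, Wang, Giannakis, Yang, and Yang [6] used that device to analyze decentralized TD(0) without projections. These guarantees rely on the chain mixing, as do recent refinements such as [7].

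A second line of work makes no statistical assumption. Schapire and Warmuth [8] bounded the square loss of a variant of TD($\lambda$) in terms of the loss of the best linear predictor, and asked for worst-case bounds relative to other comparison classes. For bounded returns, Forster and Warmuth [9] obtained regret logarithmic in the number of rounds $T$, again against linear predictors. Their accompanying lower bound concerns the undiscounted case. Li [10] compared TD and residual gradient updates in the same framework. Sun and Bagnell [11] allowed more general online learners, at the price of a factor larger than one in front of the comparator's loss.

When $\gamma=0$, the problem is prediction with expert advice, and its answer is classical. Vovk's aggregating algorithm [12] has regret $c_0\ln N$ against $N$ experts, and the constant is optimal [13]; see also [14]. For $\gamma>0$, one can truncate returns after $D$ steps and interleave $D$ copies of this algorithm, as in [15]. Under the square loss the resulting bound is $\frac D2\ln N+2\gamma^DT$, which is of order $\ln N\ln T/(1-\gamma)$ for large $T$. Work on *discounted losses*, such as [16], treats a different problem, in which outcomes are revealed at once and old losses are forgotten.

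These results leave open whether the regret against a finite class stays bounded as $T$ grows, and what discounting costs exactly. We answer both questions for arbitrary sequences. Our Lyapunov function, like that of [5, 6], includes data that have not yet arrived. Since there is no law to average over, it takes the worst continuation. An entropy contraction caused by the discount takes the place of mixing. The contributions are as follows.

- **c1)** We give an explicit algorithm that competes with any class carrying a prior. Against $N$ value functions, it uses $O(N)$ operations per round and has regret at most $c_\gamma\ln N$ for all $T$.
- **c2)** We prove that $c_\gamma$ is optimal for every discount factor and every smooth Bregman loss, even when the data come from a finite Markov chain.
- **c3)** For the linear problem of [9], we identify the smallest possible constant in a regret bound proportional to $d\ln T$, where $d$ is the dimension.

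## 2 ONLINE PREDICTION OF DISCOUNTED RETURNS

Fix $\gamma\in(0,1)$. At each time $k=1,2,\ldots$, the learner observes a state $s_k$ in an arbitrary set $\mathcal S$, makes a prediction $p_k$, and receives a reward $r_k$. The target is the return

$$
y_k=\sum_{j\ge0}\gamma^jr_{k+j},\qquad\text{so that}\qquad y_k=r_k+\gamma y_{k+1}. \tag{1}
$$

States and rewards are arbitrary, subject to the following normalization.

**Assumption 1.** *All rewards lie in $[0,1-\gamma]$, and hence all returns lie in $[0,1]$.*

We score predictions with losses whose expectation is minimized by the mean return.

**Assumption 2.** *The loss is $\ell(y,p)=\psi(y)-\psi(p)-\psi'(p)(y-p)$. Here $\psi$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, with $\psi''>0$.*

Predictions lie in the set $\mathcal P$ consisting of $(0,1)$ and any endpoint at which $\psi'$ has a finite limit. The choice $\psi(a)=a^2$ gives the square loss. The choice $\psi(a)=\Lambda(a):=a\ln a+(1-a)\ln(1-a)$ gives the logarithmic loss

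$$
\mathrm{kl}(y\|p)=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p}.
$$

Let $\mathcal F$ be a class of functions $f:\mathcal S\to\mathcal P$. The regret against $f$ is

$$
R_T(f)=\sum_{k=1}^T\big[\ell(y_k,p_k)-\ell(y_k,f(s_k))\big].
$$

Prediction with $N$ experts is the case in which $\mathcal S=\mathcal P^N$ and $\mathcal F$ consists of the coordinate maps. It includes every class of $N$ value functions, however they are represented. Its minimax regret is

$$
R^*(N)=\sup_T\ \inf_{\text{learner}}\ \sup_{\text{sequence}}\ \max_{f\in\mathcal F}R_T(f).
$$

We take learners to be deterministic. The constant that governs this problem turns out to be

$$
\boxed{\;c_\gamma=\frac1{1-\gamma}\,\sup_{0<a<1}\ \psi''(a)\,a(1-a)\big(1-\gamma\min\{a,1-a\}\big).\;} \tag{2}
$$

For the logarithmic loss, $c_\gamma=1/(1-\gamma)$. For the square loss, $c_\gamma=h_\gamma/2$, where

$$
h_\gamma:=\frac4{1-\gamma}\max_{0\le a\le1}a(1-a)(1-\gamma a). \tag{3}
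$$

### 2.1 Aggregation without Discounting

Let $\mu$ be a prior on $\mathcal F$ for which each map $f\mapsto f(s)$ is measurable. When $\gamma=0$, the aggregating algorithm weights $f$ in proportion to $e^{\eta R_{k-1}(f)}$. It then predicts so that $\int e^{\eta R_k(f)}\mu(df)$ cannot increase. This is possible for $\eta=1/c_0$, where $c_0=\sup_a\psi''(a)a(1-a)$ [12–14].

When $\gamma>0$, these weights are unavailable. By (1), every past return depends on $y_k$, which is the quantity being predicted.

### 2.2 Aggregation with Discounting

At time $k$, however, $y_k$ is the *only* unknown in $R_k(f)$. We therefore track the regret as a function of it. Set $A_0^f\equiv0$ and $r_0=0$, and define

$$
A_k^f(y)=A_{k-1}^f(r_{k-1}+\gamma y)+\ell(y,p_k)-\ell(y,f(s_k)),\qquad y\in[0,1]. \tag{4}
$$

Then $A_k^f(y_k)=R_k(f)$. The term $\psi(y)$ cancels in (4), so $A_k^f$ is affine and is determined by its values at $0$ and $1$. These values correspond to the two futures in which all rewards are minimal or all are maximal. Algorithm 1 balances the two.

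> **Algorithm 1: Look-ahead aggregation**
>
> **Input:** prior $\mu$ and rate $\eta=1/c_\gamma$.
>
> **For** $k=1,2,\ldots$
>
> 1. Observe $s_k$. For $y\in\{0,1\}$, compute
> $$Z_k(y)=\int\exp\!\big(\eta A_{k-1}^f(r_{k-1}+\gamma y)-\eta\,\ell(y,f(s_k))\big)\,\mu(df).$$
> 2. Set $\zeta_k=\eta^{-1}\ln\big(Z_k(1)/Z_k(0)\big)$.
> 3. Predict the $p_k\in\mathcal P$ that minimizes $|\ell(0,p)-\ell(1,p)-\zeta_k|$.
> 4. Update $A_k^f(0)$ and $A_k^f(1)$ by (4), and observe $r_k$.

For the square loss, $p_k$ is $(1+\zeta_k)/2$ clipped to $[0,1]$. For the logarithmic loss, $p_k=1/(1+e^{-\zeta_k})$.

Algorithm 1 is a multiplicative TD method. The slope $z_k^f$ of $A_k^f$ is an eligibility trace, since

$$
z_k^f=\gamma z_{k-1}^f+\psi'(f(s_k))-\psi'(p_k).
$$

With the TD error $\delta_k=r_k+\gamma p_{k+1}-p_k$, recursion (4) gives

$$
A_{k+1}^f(p_{k+1})=A_k^f(p_k)+\delta_kz_k^f-\ell(p_{k+1},f(s_{k+1})).
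$$

## 3 NON-ASYMPTOTIC REGRET GUARANTEES

We first bound the regret of Algorithm 1 on every sequence. We then construct Markov chains on which no learner attains a better constant.

### 3.1 The Adversarial Setting

The first result measures how much relative entropy is lost in one step of (1). Its proof is in Appendix A.

**Lemma 1.** *Let Assumption 2 hold with $c_\gamma<\infty$. For all $r\in[0,1-\gamma]$, $p\in(0,1)$, and $q\in[0,1]$,*

$$
\mathrm{kl}(r+\gamma q\,\|\,r+\gamma p)+\frac{\ell(q,p)}{c_\gamma}\le\mathrm{kl}(q\|p). \tag{5}
$$

**Remark 1.** The map $q\mapsto r+\gamma q$ is one step of a two-state Markov chain with second eigenvalue $\gamma$. The returns of any reward sequence are thus the marginals of such a chain run backward in time. Lemma 1 is a strong data-processing inequality for this chain, in the spirit of [17]. It plays the part that geometric mixing plays in [6].

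We now introduce the look-ahead Lyapunov function

$$
\mathbb V(k):=\max_{y\in[0,1]}W_k(y),\qquad W_k(y):=\int e^{\eta A_k^f(y)}\mu(df). \tag{6}
$$

This is the largest value that the usual exponential potential can take over all continuations $r_k,r_{k+1},\ldots$. Its drift is bounded in Appendix B.

**Lemma 2.** *Under Assumptions 1 and 2 with $c_\gamma<\infty$, Algorithm 1 is well defined and satisfies $\mathbb V(k)\le\mathbb V(k-1)$ for all $k\ge1$. For the square loss, this remains true when the functions in $\mathcal F$ are real-valued.*

The main upper bound follows, as shown in Appendix C.

**Theorem 1.** *Under Assumptions 1 and 2 with $c_\gamma<\infty$, Algorithm 1 guarantees, for every sequence and every $T$,*

$$
\int\exp\!\big(R_T(f)/c_\gamma\big)\,\mu(df)\le1. \tag{7}
$$

*In particular, $R_T(f)\le c_\gamma\ln(1/\mu(\{f\}))$ whenever $\mu(\{f\})>0$.*

*For the square loss, a causally shifted version of the algorithm guarantees (7) for real-valued classes whenever all returns lie in $[0,1]$, without Assumption 1.*

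### 3.2 The Markovian Setting

The hard instances consist of blocks in which the reward switches on at a nearly geometric time. Fix $a\in(0,1)$ and integers $n\ge2$ and $L\ge n+2$. Put

$$
\beta=\frac{1-a}{1-\gamma a},\qquad e_0=0,\qquad e_j=\beta^{-j}\quad(1\le j\le n).
$$

For a scalar parameter $\theta$, define

$$
u_j=1-\gamma^{L-j}(1-a),\qquad v_j(\theta)=a+\theta e_j\quad(0\le j\le n),\qquad v_{n+1}(\theta)=\gamma^{L-n-1}a.
$$

A block has positions $j=0,\ldots,L-1$ and pays $(1-\gamma)\mathbf 1\{j\ge\tau\}$ at position $j$. The switching time $\tau\in\{0,\ldots,n\}\cup\{\infty\}$ has the law

$$
\Pr\nolimits_\theta(\tau>j\mid\tau\ge j)=\sigma_j(\theta):=\frac{u_j-v_j(\theta)}{u_j-\gamma v_{j+1}(\theta)},\qquad0\le j\le n. \tag{8}
$$

The state at position $j$ is $(j,\mathbf 1\{\tau<j\})$. Let $I(\theta)$ be the Fisher information of $\tau$, and let

$$
G=\sum_{j=1}^n\Pr\nolimits_0(\tau\ge j)\,e_j^2.
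$$

Thus $G$ measures how strongly the predictions in a block depend on $\theta$, while $I(0)$ measures how much the block reveals about $\theta$. Their ratio is computed in Appendix D.

**Lemma 3.** *For fixed $a$ and $n$, all $\sigma_j(\theta)$ lie in $(0,1)$ when $L$ is large and $|\theta|$ is small. Moreover:*

*(i) Concatenate independent blocks, possibly with different parameters. Given the past, the mean return at position $j$ of a block with parameter $\theta$ is $a+\theta e_j$ if $j\le n$ and $\tau\ge j$. Otherwise it is a number in $(0,1)$ that depends only on the state.*

*(ii) It holds that*

$$
\lim_{n\to\infty}\lim_{L\to\infty}\frac G{I(0)}=\frac{a(1-a)(1-\gamma a)}{1-\gamma}.
$$

The cubic from (2) has reappeared. In Appendix E we turn it into a lower bound through the van Trees inequality, which was used for undiscounted regression in [18].

**Theorem 2.** *Let Assumption 2 hold, and fix $0<c'<c_\gamma\le\infty$ and $d\ge1$. There is a family of finite-state Markov reward processes, indexed by $\boldsymbol\theta\in[-\theta_0,\theta_0]^d$ and obeying Assumption 1, whose value functions have the form*

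$$
V_{\boldsymbol\theta}(s)=V_{\boldsymbol0}(s)+\boldsymbol\theta^\top\boldsymbol e(s)\in(0,1).
$$

*Each $\boldsymbol e(s)$ has at most one nonzero entry. For a suitable prior on $\boldsymbol\theta$ and a constant $B$, every learner satisfies*

$$
\mathbb E\sum_{k=1}^T\ell\big(V_{\boldsymbol\theta}(s_k),p_k\big)\ge\frac{c'}2\,d\ln T-B\qquad\text{for all }T\ge1. \tag{9}
$$

Theorems 1 and 2 together settle the problem with expert advice; see Appendix F.

**Proposition 1.** *Under Assumptions 1 and 2, $R^*(N)\le c_\gamma\ln N$ for every $N\ge2$, and*

$$
\lim_{N\to\infty}\frac{R^*(N)}{\ln N}=c_\gamma.
$$

They also give the optimal constant for the problem of [9]. Consider the square loss, returns in $[-Y,Y]$, and predictors $f_{\boldsymbol w}(s)=b(s)+\boldsymbol w^\top\boldsymbol\phi(s)$. The offset $b(s)$ and the features $\boldsymbol\phi(s)\in\mathbb R^d$ are observed, and $b\equiv0$ gives the linear class. As in Vovk's treatment of regression [19], we use a Gaussian prior. The proof is in Appendix G.

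**Proposition 2.** *For every $\lambda>0$, there is a learner such that, for all sequences, all $T$, and all $\boldsymbol w\in\mathbb R^d$,*

$$
R_T(f_{\boldsymbol w})\le\lambda\|\boldsymbol w\|^2+h_\gamma Y^2\ln\det\Big(\boldsymbol I+\frac1\lambda\sum_{k=1}^T\boldsymbol\phi(s_k)\boldsymbol\phi^\top(s_k)\Big). \tag{10}
$$

*Suppose further that $\|\boldsymbol\phi(s)\|\le1$ and $\|\boldsymbol w\|_\infty\le2Y$. With arbitrary offsets, the minimax regret is $(d+o(1))\,h_\gamma Y^2\ln T$ as $T\to\infty$. With $b\equiv0$, it lies between $(d-1-o(1))\,h_\gamma Y^2\ln T$ and $(d+o(1))\,h_\gamma Y^2\ln T$.*

Hence $h_\gamma$ is the smallest constant $C$ for which linear regret $CdY^2\ln T+O(1)$ is achievable in every dimension.

**Remark 2.** Formula (2) implies

$$
\frac{1-\gamma/2}{1-\gamma}\,c_0\le c_\gamma\le\frac{c_0}{1-\gamma}.
$$

Discounting therefore does not change which of these losses admit regret $O(\ln N)$. Its exact cost depends on the loss. The constant is multiplied by the full horizon $1/(1-\gamma)$ for the logarithmic loss, and by the smaller factor $h_\gamma$ for the square loss.

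## 4 NUMERICAL VALUES

The maximum in (3) is attained at $a_\gamma=1/\big(1+\gamma+\sqrt{1-\gamma+\gamma^2}\big)$. As $\gamma\to1$, we have $a_\gamma\to1/3$ and $(1-\gamma)h_\gamma\to16/27$. The table evaluates these formulas, with the classical constants in the first row.

| $\gamma$ | $a_\gamma$ | $h_\gamma$ | $c_\gamma$, square loss | $c_\gamma$, logarithmic loss |
|---|---|---|---|---|
| 0 | 0.500 | 1 | 0.5 | 1 |
| 0.5 | 0.423 | 1.54 | 0.770 | 2 |
| 0.9 | 0.350 | 6.23 | 3.12 | 10 |
| 0.99 | 0.335 | 59.6 | 29.8 | 100 |

## 5 CONCLUSIONS

We determined the leading term of the minimax regret for predicting bounded discounted returns with expert advice. A Lyapunov function that looks ahead to the two extreme futures gives regret $c_\gamma\ln N$ on every sequence, and finite Markov chains show that the constant is optimal. The same arguments give the optimal constant per parameter for linear prediction.

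The lower bounds match as $N$ or $T$ grows with $\gamma$ fixed. We have not determined the exact regret for small $N$, closed the gap between $d-1$ and $d$ without offsets, or derived sharp rates for nonparametric classes.

# Supplementary materials

## A Proof of Lemma 1

Define

$$
g(a)=\Lambda(a)-\Lambda(r+\gamma a)-\psi(a)/c_\gamma.
$$

The right side of (5) minus its left side equals $g(q)-g(p)-g'(p)(q-p)$. Since $g$ is continuous on $[0,1]$, it suffices to prove that $g''\ge0$ on $(0,1)$.

The function $\Lambda''(x)=1/x+1/(1-x)$ is convex. Hence $\Lambda''(r+\gamma a)$ is largest at $r=0$ or at $r=1-\gamma$. At $r=0$,

$$
\Lambda''(a)-\gamma^2\Lambda''(\gamma a)=\frac1{a(1-a)}-\frac\gamma{a(1-\gamma a)}=\frac{1-\gamma}{a(1-a)(1-\gamma a)}.
$$

At $r=1-\gamma$, the symmetry $\Lambda''(x)=\Lambda''(1-x)$ gives the same expression with $1-a$ in place of $a$. Therefore

$$
g''(a)\ge\frac{1-\gamma}{a(1-a)(1-\gamma\min\{a,1-a\})}-\frac{\psi''(a)}{c_\gamma},
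$$

which is nonnegative by (2). ∎

## B Proof of Lemma 2

We use induction on $k$, starting from $\mathbb V(0)=1$. Losses are finite and nonnegative, so $0<Z_k(y)\le\mathbb V(k-1)<\infty$. The function

$$
D(p):=\ell(0,p)-\ell(1,p)=\psi'(p)+\psi(0)-\psi(1)
$$

is continuous and strictly increasing on $\mathcal P$. Its range is a closed, possibly unbounded interval, by the definition of $\mathcal P$. Thus $p_k$ exists and is unique.

**1) Writing the maximum as an average.** This step follows the defensive forecasting argument of [20]. Each $A_k^f$ is affine, so $W_k$ is convex and $\mathbb V(k)=\max\{W_k(0),W_k(1)\}$. For $y\in\{0,1\}$ we have $W_k(y)=e^{\eta\ell(y,p_k)}Z_k(y)$, and hence

$$
\ln W_k(0)-\ln W_k(1)=\eta\,(D(p_k)-\zeta_k).
$$

If this difference is positive, the choice of $p_k$ forces $p_k=0$. If it is negative, it forces $p_k=1$. In both cases, and also when the difference is zero,

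$$
\mathbb V(k)=(1-p_k)W_k(0)+p_kW_k(1). \tag{11}
$$

**2) Bounding the average for each comparator.** For an affine function $F$ and $p\in(0,1)$, the Gibbs variational formula states that

$$
(1-p)e^{F(0)}+pe^{F(1)}=\max_{q\in[0,1]}\exp\big(F(q)-\mathrm{kl}(q\|p)\big). \tag{12}
$$

Fix $f$, and write $F=\eta A_{k-1}^f$, $r=r_{k-1}$, and $\bar p=r+\gamma p\in(0,1)$. The function

$$
F^+(y)=F(r+\gamma y)+\eta\ell(y,p)-\eta\ell(y,f(s_k))
$$

is affine. By $\ell(q,f(s_k))\ge0$ and Lemma 1,

$$
F^+(q)-\mathrm{kl}(q\|p)\le F(r+\gamma q)-\mathrm{kl}(r+\gamma q\,\|\,\bar p).
$$

Since $r+\gamma q\in[0,1]$, maximizing over $q$ and applying (12) to both sides gives

$$
(1-p)e^{F^+(0)}+pe^{F^+(1)}\le(1-\bar p)e^{F(0)}+\bar p\,e^{F(1)}. \tag{13}
$$

By continuity, (13) holds for every $p\in\mathcal P$.

**3) Integrating.** Take $p=p_k$, so that $F^+=\eta A_k^f$. Integrating (13) against $\mu$ and using (11) yields

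$$
\mathbb V(k)\le(1-\bar p)W_{k-1}(0)+\bar p\,W_{k-1}(1)\le\mathbb V(k-1).
$$

Of the comparator, we used only that $\ell(\cdot,f(s_k))$ is nonnegative and differs from $\psi$ by an affine function. For the square loss, this holds for every real $f(s_k)$. ∎

## C Proof of Theorem 1

Since $y_T\in[0,1]$ and $A_T^f(y_T)=R_T(f)$, Lemma 2 gives

$$
\int e^{\eta R_T(f)}\mu(df)=W_T(y_T)\le\mathbb V(T)\le1.
$$

Now consider the square loss, and assume only that $y_k\in[0,1]$ for all $k$. Put $m_1=0$, and let $m_{k+1}$ be the point nearest to zero in the interval

$$
\Big[\frac{m_k-r_k}\gamma,\ \frac{m_k-r_k+1-\gamma}\gamma\Big].
$$

Define $\tilde r_k=r_k-m_k+\gamma m_{k+1}$ and $\tilde y_k=y_k-m_k$. Then $\tilde r_k\in[0,1-\gamma]$ and $\tilde y_k=\tilde r_k+\gamma\tilde y_{k+1}$.

We show by induction that $\tilde y_k\in[0,1]$. This holds for $k=1$, and the induction step has three cases.

- If $m_{k+1}=0$, then $\tilde y_{k+1}=y_{k+1}\in[0,1]$.
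- If $m_{k+1}>0$, then $\tilde r_k=0$. Hence $\tilde y_{k+1}=\tilde y_k/\gamma\ge0$, while $\tilde y_{k+1}<y_{k+1}\le1$.
- If $m_{k+1}<0$, then $\tilde r_k=1-\gamma$. Hence $\tilde y_{k+1}=1-(1-\tilde y_k)/\gamma\le1$, while $\tilde y_{k+1}>y_{k+1}\ge0$.

Being bounded, $(\tilde y_k)$ is the return sequence of $(\tilde r_k)$. The shift $m_k$ is known before the prediction at time $k$. Run Algorithm 1 with rewards $\tilde r_k$ and forecasts $f(s_k)-m_k$, and add $m_k$ to its output. Square losses are unchanged by a common shift, so (7) follows. ∎

## D Proof of Lemma 3

As $L\to\infty$ with $n$ fixed, we have $u_j\to1$ for $j\le n$ and $v_{n+1}\to0$. Thus $\sigma_j(0)\to\beta$ for $j<n$, and $\sigma_n(0)\to1-a$. Both limits lie in $(0,1)$, so the first claim follows by continuity.

**1) Mean returns.** First give a single block the terminal value $a$. If $\tau\le j$, the return from position $j$ is $u_j$. If $\tau=\infty$, it is $\gamma^{L-j}a$. Equation (8) can be rewritten as

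$$
v_j=(1-\sigma_j)u_j+\sigma_j\gamma v_{j+1}.
$$

Backward induction shows that the mean return from position $j\le n$, given $\tau\ge j$, is $v_j(\theta)$.

Since $v_0(\theta)=a$, the mean discounted reward within a block is $(1-\gamma^L)a$ for every $\theta$. In a concatenation of independent blocks, the mean return at the start of each block is therefore $\sum_{i\ge0}\gamma^{iL}(1-\gamma^L)a=a$. This justifies the terminal value. The remaining states have mean return $u_j$ if $\tau<j$, and $\gamma^{L-j}a$ if $j>n$ and $\tau=\infty$. This proves (i).

**2) Fisher information.** The chain rule for Fisher information gives

$$
I(\theta)=\sum_{j=0}^n\Pr\nolimits_\theta(\tau\ge j)\frac{\sigma_j'(\theta)^2}{\sigma_j(\theta)(1-\sigma_j(\theta))},
\qquad
\sigma_j'=\frac{-e_j+\gamma\sigma_je_{j+1}}{u_j-\gamma v_{j+1}},
$$

where $e_{n+1}:=0$. At $\theta=0$, letting $L\to\infty$ gives $\Pr_0(\tau\ge j)\to\beta^j$ and

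$$
\sigma_0'\to\frac\gamma{1-\gamma a},\qquad
\sigma_j'\to-\frac{(1-\gamma)\beta^{-j}}{1-\gamma a}\quad(1\le j<n),\qquad
\sigma_n'\to-\beta^{-n}.
$$

Also, $\beta(1-\beta)=a(1-a)(1-\gamma)/(1-\gamma a)^2$. Writing $S_n=\sum_{j=1}^n\beta^{-j}$, we obtain $G\to S_n$ and

$$
a(1-a)I(0)\to\frac{\gamma^2}{1-\gamma}+(1-\gamma)S_{n-1}+\beta^{-n}
=\frac{\gamma^2}{1-\gamma}+(1-\gamma)S_n+\gamma\beta^{-n}.
$$

As $n\to\infty$, we have $S_n\to\infty$ and $\beta^{-n}/S_n\to1-\beta$. The iterated limit of $G/I(0)$ is thus $a(1-a)/(1-\gamma\beta)$. Since $1-\gamma\beta=(1-\gamma)/(1-\gamma a)$, this proves (ii). ∎

## E Proof of Theorem 2

We use the following case of the van Trees inequality [21]. Let $\Pr_\theta$, $|\theta|\le\theta_0$, be distributions on a finite set with positive, continuously differentiable probabilities and Fisher information at most $\bar I$. Draw $\theta$ from the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$. Then every estimator based on $m\ge0$ independent samples satisfies

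$$
\mathbb E(\hat\theta-\theta)^2\ge\frac1{m\bar I+\pi^2/\theta_0^2}. \tag{14}
$$

**1) Choosing the instance.** The reflection $r\mapsto1-\gamma-r$, $p\mapsto1-p$, $\psi\mapsto\psi(1-\cdot)$ preserves the problem and $c_\gamma$. By (2), we may therefore assume that some $a\le1/2$ satisfies

$$
\psi''(a)\,\frac{a(1-a)(1-\gamma a)}{1-\gamma}>c'.
$$

By Lemma 3, we can fix $n$ and $L$ with $\psi''(a)G/I(0)>c'$. For $\theta_0>0$, set

$$
\kappa=\min_{|x-a|\le\theta_0e_n}\psi''(x),\qquad
\underline G=\sum_{j=1}^ne_j^2\min_{|\theta|\le\theta_0}\Pr\nolimits_\theta(\tau\ge j),\qquad
\bar I=\max_{|\theta|\le\theta_0}I(\theta).
$$

By continuity, we can take $\theta_0$ so small that $\kappa\underline G/\bar I\ge c'$, and that all $\sigma_j(\theta)$ and $v_j(\theta)$ lie in $(0,1)$ for $|\theta|\le\theta_0$.

Draw $\theta_1,\ldots,\theta_d$ independently from the density above. Concatenate independent blocks that use these parameters in cyclic order, and include the current parameter's index in the state. This is a finite-state Markov reward process. By Lemma 3(i), its value function has the required form.

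**2) Bounding the loss in one block.** Consider the $m$th block that uses $\theta_i$. For $1\le j\le n$, let $p^{(j)}$ be the prediction that the learner would make at position $j$ if $\tau\ge j$. On that event the observations within the block are fixed, so $p^{(j)}$ is a function of the earlier blocks alone. Let $\hat\theta^{(j)}$ be the projection of $(p^{(j)}-a)/e_j$ onto $[-\theta_0,\theta_0]$.

The loss $\ell(v,p)=\int_p^v(v-x)\psi''(x)\,dx$ does not increase as $p$ moves toward $v$. Consequently,

$$
\ell(a+\theta_ie_j,p^{(j)})\ge\frac\kappa2\,e_j^2\,(\hat\theta^{(j)}-\theta_i)^2.
$$

Blocks that use other parameters are independent of $\theta_i$ and its blocks. Conditioning on them, we may apply (14) to $\hat\theta^{(j)}$ with $m-1$ samples. Given $\boldsymbol\theta$, the current switching time is independent of the earlier blocks. Thus this block contributes at least

$$
\frac{\kappa\underline G/2}{(m-1)\bar I+\pi^2/\theta_0^2}\ge\frac{c'}2\cdot\frac1{m-1+b_0},\qquad b_0:=\frac{\pi^2}{\theta_0^2\bar I},
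$$

to the left side of (9).

**3) Summing over blocks.** The first $T$ rounds contain $M=\lfloor T/(dL)\rfloor$ complete blocks for each parameter, and all omitted losses are nonnegative. The total is therefore at least

$$
\frac{c'd}2\ln\Big(1+\frac M{b_0}\Big)\ge\frac{c'd}2\ln\frac T{dL\max\{1,b_0\}},
$$

which proves (9). ∎

## F Proof of Proposition 1

The upper bound is trivial if $c_\gamma=\infty$. Otherwise it is Theorem 1 with the uniform prior.

For the lower bound, fix $0<c'<c_\gamma$ and use Theorem 2 with $d=1$. Loss differences are affine in $y_k$, and the conditional mean of $y_k$ given the parameter and the past is $V_\theta(s_k)$. Hence, for any comparator $f$ determined by $\theta$,

$$
\mathbb E R_T(f)=\mathbb E\sum_{k=1}^T\big[\ell(V_\theta(s_k),p_k)-\ell(V_\theta(s_k),f(s_k))\big]. \tag{15}
$$

Take as experts the functions $V_{\theta'}$ for $N$ equally spaced points $\theta'$ spanning $[-\theta_0,\theta_0]$. Let $f$ correspond to the point nearest to $\theta$. All values lie in a fixed compact subset of $(0,1)$, on which $\psi''$ is bounded. Therefore $\ell(V_\theta(s),f(s))\le B'/N^2$ for a constant $B'$ independent of $N$.

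With $T=N^2$, equations (9) and (15) give

$$
\mathbb E R_T(f)\ge c'\ln N-B-B'.
$$

For every learner, some sequence and some expert attain at least this regret. Dividing by $\ln N$, letting $N\to\infty$, and then letting $c'\uparrow c_\gamma$ completes the proof. ∎

## G Proof of Proposition 2

**1) Upper bound.** The map $y\mapsto(y+Y)/(2Y)$ sends returns into $[0,1]$ and divides square losses by $4Y^2$. It corresponds to the reward map $r\mapsto(r+(1-\gamma)Y)/(2Y)$. Since $c_\gamma=h_\gamma/2$, the second part of Theorem 1 gives

$$
\int e^{\eta'R_T(f_{\boldsymbol w})}\mu(d\boldsymbol w)\le1,\qquad\eta'=\frac1{2h_\gamma Y^2}.
$$

Let $\mu$ have density proportional to $e^{-\eta'\lambda\|\boldsymbol w\|^2}$, and write

$$
Q(\boldsymbol w)=\lambda\|\boldsymbol w\|^2+\sum_{k=1}^T(y_k-f_{\boldsymbol w}(s_k))^2,\qquad
\boldsymbol\Sigma=\sum_{k=1}^T\boldsymbol\phi(s_k)\boldsymbol\phi^\top(s_k).
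$$

The quadratic $Q$ has Hessian $2(\lambda\boldsymbol I+\boldsymbol\Sigma)$. Evaluating the Gaussian integral yields

$$
\exp\Big(\eta'\sum_{k=1}^T(y_k-p_k)^2-\eta'\min Q\Big)\det(\boldsymbol I+\boldsymbol\Sigma/\lambda)^{-1/2}\le1.
$$

Taking logarithms proves (10). If $\|\boldsymbol\phi(s)\|\le1$, the log-determinant is at most $d\ln(1+T/(\lambda d))$, which gives both asymptotic upper bounds.

**2) Lower bounds.** Apply Theorem 2 to the square loss, and rescale returns by $y\mapsto2Y(y-\frac12)$. Since $V_{\boldsymbol\theta}(s)\in(0,1)$ throughout the parameter cube and $\boldsymbol e(s)$ has at most one nonzero entry, $\|\theta_0\boldsymbol e(s)\|\le1/2$.

With offsets, use $d$ parameters and set

$$
b=2Y\big(V_{\boldsymbol0}-\tfrac12\big),\qquad\boldsymbol\phi=\theta_0\boldsymbol e,\qquad\boldsymbol w=2Y\boldsymbol\theta/\theta_0.
$$

Without offsets and for $d\ge2$, use $d-1$ parameters and set

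$$
\boldsymbol\phi=\big(V_{\boldsymbol0}-\tfrac12,\ \theta_0\boldsymbol e\big),\qquad\boldsymbol w=2Y\big(1,\ \boldsymbol\theta/\theta_0\big).
$$

In both cases $\|\boldsymbol\phi\|\le1$, $\|\boldsymbol w\|_\infty\le2Y$, and $f_{\boldsymbol w}$ is the true value function. By (9) and (15), the expected regret is at least $2c'Y^2d'\ln T-O(1)$, where $d'$ is the number of parameters used. Letting $c'\uparrow h_\gamma/2$ proves the claims. For $d=1$ without offsets, the required bound is zero, and it follows from the all-zero reward sequence. ∎
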